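# How Many Widths Does Online Multiple Kernel Classification Need? A Square-Root Law for Gaussian Margins

Claude

*Autonomous unpublished manuscript*

**Abstract** Online Multiple Kernel Classification (OMKC) trains one Perceptron per kernel and takes a weighted vote. Its mistake bound refers to the best kernel in a finite pool, typically a grid of Gaussian widths. We determine, up to logarithmic factors, how far this bound extends to the best width in a fixed interval when the dimension is unrestricted. Let $F$ be the regularized hinge loss at the best width. Multiplying the inverse squared width by $1+\eta$, for small $\eta>0$, raises $F$ to at most $O(F^{1+25\sqrt\eta})$. For large $F$ and in high dimension, it can raise $F$ to $F^{1+c\sqrt{\eta/\ln(1/\eta)}}$. Consequently, $O(\ln^2F)$ Gaussian kernels give OMKC $O(F)$ mistakes. With fewer than $c\ln^2F/(\ln\ln F)^3$ widths from the interval, all the Perceptrons can be made to err together $F\ln F$ times. If the classifiers have a bias term, the required pool size jumps to $\sqrt F$, up to polylogarithmic factors, and with $F^{1/2-\varepsilon}$ widths the loss of the best pool kernel can be $\exp(F^{\Omega(1)})$.

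**Keywords** Online Learning · Multiple Kernels · Gaussian Kernel · Margin · Lower Bounds

## 1 Introduction

The OMKC framework of Hoi, Jin, Zhao and Yang (2013) combines kernel Perceptrons by the Hedge algorithm, and its guarantee compares the vote with the best kernel in a given pool. The pool in their experiments contains 13 Gaussian kernels of widths $2^{-6},\ldots,2^6$, applied in up to $10^5$ dimensions. They list the passage to infinitely many kernels as a future direction. This raises a concrete question: can their bound be improved to refer to the best Gaussian width, whether or not that width is on the grid?

In dimension $d$, a known inclusion of Gaussian kernel spaces shows that $O(d)$ widths suffice for a fixed interval. A perturbation argument gives $O(F)$ widths in any dimension, where $F$ is the regularized hinge loss of the best width. We are not aware of an earlier lower bound for this question.

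We show that the answer is $\ln^2F$, up to powers of $\ln\ln F$. The reason is a square-root law: a relative error $\eta$ in the width changes the worst-case exponent of $F$ by about $\sqrt\eta$. Our main result is the example behind this law. It is a tree along which the small effect of a wrong width accumulates from level to level. The example forces all Perceptrons of the pool to be wrong on the same trials, so reweighting them cannot help. A nearly matching upper bound uses the fact that multiplying a classifier by a positive function preserves its signs. A bias term removes this freedom, and we show that the required pool then has about $\sqrt F$ widths.

The lower bounds need high dimension. They concern pools of Gaussian kernels, and they do not apply to every online learner.

Section 2 discusses earlier work. Section 3 gives the setting and the main lower bound. Section 4 proves the upper bound and treats the bias term. Sections 5 and 6 list open problems and conclude.

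## 2 Related Work

### 2.1 Online Learning

OMKC builds on the analyses of the Perceptron (Novikoff 1962) and of Hedge (Freund and Schapire 1997). Later work limits the number of support vectors (Lu et al. 2015) or the feedback (Li and Liao 2023), and still compares with a finite pool. Zhang et al. (2021) obtain $O(\sqrt T)$ regret over continuous kernel families, under further assumptions, with algorithms that change the kernel over time. We ask what a fixed pool can achieve.

### 2.2 Kernel Learning

Argyriou et al. (2006) optimize over continuous kernel families. Srebro and Ben-David (2006) and Ying and Zhou (2007) bound the statistical cost of doing so. The closest results compare two Gaussian spaces. In the notation below,
$$\|f\|_{a'}^2\le(a'/a)^{d/2}\|f\|_a^2\qquad(a'>a),$$
and the constant is sharp (Steinwart et al. 2006; Zhang and Zhao 2011, Proposition 3.5). A dimension-free comparison must therefore change the function $f$.

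Our proofs borrow three ideas. Smoothing a nearest-centre map is in the spirit of random partitions for Lipschitz extension (Lee and Naor 2005). The tensor-power step in Lemma 1 is an elementary case of holomorphic hypercontractivity (Janson 1983). The example with a bias rests on the slow polynomial approximation of $t^a$ (Bernstein 1938).

## 3 A Lower Bound for Pools of Gaussian Kernels

### 3.1 Problem Setting

Let $\kappa_a(x,x')=\exp(-a\|x-x'\|^2/2)$, so that $a$ is the inverse squared width. Its reproducing kernel Hilbert space (RKHS) is $\mathcal H_a$, with norm $\|\cdot\|_a$. For a nonempty sequence $\mathcal L=\{(x_t,y_t)\}$ with labels $\pm1$, define
$$F_a=\min_{f\in\mathcal H_a}\Big(\|f\|_a^2+2\sum_t\max\{0,1-y_tf(x_t)\}\Big)\ \ge 1 .$$
Rescaling the data multiplies all parameters $a$ by a common factor, so we may normalize one of them to 1. The letters $c,C$ denote positive absolute constants.

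A pool is a list $a_1,\ldots,a_m$. Its $i$-th Perceptron starts at $f_i=0$ and adds $y_t\kappa_{a_i}(x_t,\cdot)$ whenever $y_tf_i(x_t)\le0$. It makes at most $F_{a_i}$ updates. Algorithms 1 and 2 of Hoi et al. run these Perceptrons and predict by a vote of all of them or of a nonempty sample. With discount $\beta=1/2$, their Theorem 1 bounds the mistakes of Algorithm 1 by
$$M\le3\min_iF_{a_i}+4\ln m. \tag{1}$$

We use three standard facts (Aronszajn 1950; Bargmann 1961; Steinwart et al. 2006). For vector-valued functions, squared norms are summed over the components.

- **(G1)** For any centre $v$, the space $\mathcal H_a$ consists of the functions $f(x)=\kappa_a(v,x)\sum_\mu p_\mu(x-v)^\mu$ with $\|f\|_a^2=\sum_\mu\mu!\,a^{-|\mu|}p_\mu^2<\infty$. The same sum is the squared norm of $\sum_\mu p_\mu x^\mu$ in the RKHS of $e^{a\langle x,x'\rangle}$.
- **(G2)** The space $\mathcal H_1$ consists of the real entire functions for which $\|f\|_1^2=\pi^{-d}\int_{\mathbb C^d}|f(z)|^2e^{-2\|\operatorname{Im}z\|^2}dz$ is finite.
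- **(G3)** Restriction to the diagonal is a contraction from the tensor product of two RKHSs to the RKHS of the product kernel.

### 3.2 The Main Theorem

Put $\varphi(\eta)=\sqrt{\eta/\ln(1/\eta)}$.

**Theorem 1** *Let $0<\eta\le1/2$ and $\Lambda\ge2$. Let $a_1,\ldots,a_m\in[1/\Lambda,\Lambda]$ satisfy $|a_i-1|\ge\eta$, and let $\ln F\ge C\ln(m\Lambda/\eta)/\varphi(\eta)$. Then there is a sequence in dimension at most $F$ with the following properties.*

1. *Some $f^*$ with $\|f^*\|_1^2\le F$ satisfies $y_tf^*(x_t)\ge1$ for all $t$.*
2. *On at least $F^{1+c\varphi(\eta)}$ trials, all $m$ Perceptrons have $y_tf_i(x_t)<0$.*

*In particular $F_1\le F$, while $\min_iF_{a_i}\ge F^{1+c\varphi(\eta)}$.*

The proof is in Appendix A. Property 2 defeats every prediction rule that follows the Perceptrons when they agree, including Algorithms 1 and 2.

The mechanism is as follows. Set $L=\ln F$, and allow a wrong width to exceed the ideal norm by a factor $e^J$. We build a tree with edges of squared length about $L$, on which the examples prescribe the classifier up to a scalar amplitude. High-degree components prevent this amplitude from varying quickly along an edge, and branching prevents it from varying slowly. The wrong width then multiplies the amplitude by $e^{\pm\Theta(\eta L)}$ at every level. Ignoring logarithms, each level needs $e^J$ branches, so there is room for $L/J$ levels. Solving $J=\eta L\cdot L/J$ gives $J=\sqrt\eta\,L$.

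## 4 Upper Bounds and the Size of the Pool

### 4.1 Moving to a Narrower Kernel

We first construct a positive multiplier that carries a classifier from $\mathcal H_1$ to $\mathcal H_{1+\eta}$.

**Lemma 1** *Let $f=\sum_{j=1}^N\alpha_j\kappa_1(c_j,\cdot)$ and $A=\sum_j|\alpha_j|$. For every $\eta>0$ and integer $q\ge1$ there is $g:\mathbb R^d\to(0,1]$ such that*
$$\|gf\|_{1+\eta}\le A^{1/q}\|f\|_1^{1-1/q},\qquad g(x)\ge\exp\Big(-\eta\big(\min_j\|x-c_j\|^2+4q\ln N\big)\Big).$$

*Proof* Let $\hat c(w)$ be a centre nearest to $w$, and let $G$ be a standard Gaussian vector. Define
$$\psi(w)=\kappa_\eta(\hat c(w),\cdot),\qquad \Xi(x)=\mathrm E\,\psi(x+\sqrt q\,G),\qquad g(x)=\langle\Xi(x),\kappa_\eta(x,\cdot)\rangle .$$
Here $\psi$ takes unit values in a finite-dimensional subspace of $\mathcal H_\eta$. Writing $\hat c=\hat c(x+\sqrt q\,G)$, we have $g(x)=\mathrm E\exp(-\eta\|x-\hat c\|^2/2)$.

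Let $D=\mathrm E\|x-\hat c\|^2$ and $d_0=\min_j\|x-c_j\|$. Comparing $\hat c$ with the centre nearest to $x$ gives $D\le d_0^2+2\sqrt q\,\mathrm E\langle G,\hat c-x\rangle$. The Gaussian moment generating function gives
$$\mathrm E\max_j\Big(\langle G,c_j-x\rangle-\tfrac\lambda2\|c_j-x\|^2\Big)\le\frac{\ln N}\lambda .$$
Taking $\lambda=1/(2\sqrt q)$ yields $D\le2d_0^2+8q\ln N$. Jensen's inequality proves the lower bound on $g$.

For the norm, fix $v$. The generating function of the Hermite polynomials gives
$$\Xi(v+x)=\sum_\mu\xi_\mu x^\mu,\qquad \xi_\mu=\frac{\mathrm E[\psi(v+\sqrt q\,G)\,\mathrm{He}_\mu(G)]}{\mu!\,q^{|\mu|/2}} .$$
By Bessel's inequality, $\sum_\mu\mu!\,q^{|\mu|}\|\xi_\mu\|^2\le1$. Thus $\Xi(v+\cdot)$ has norm at most 1 for the kernel $e^{\langle x,x'\rangle/q}$. By (G3), its $q$-th tensor power has norm at most 1 for $e^{\langle x,x'\rangle}$. By (G1), $\|\kappa_1(v,\cdot)\Xi^{\otimes q}\|_1\le1$. Summing over $v=c_j$ gives $\|f\,\Xi^{\otimes q}\|_1\le A$.

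The measure $d\nu=\pi^{-d}|f(z)|^2e^{-2\|\operatorname{Im}z\|^2}dz$ has mass $\|f\|_1^2$, and (G2) gives $\int\|\Xi\|^{2q}d\nu\le A^2$. By Hölder's inequality,
$$\|f\,\Xi\|_1^2=\int\|\Xi\|^2d\nu\le A^{2/q}\|f\|_1^{2-2/q}.$$
Finally, $gf$ is the diagonal restriction of $f\,\Xi\in\mathcal H_1\otimes\mathcal H_\eta$, so (G3) completes the proof. ∎

To apply the lemma, suppose that $\|f^*\|_1^2\le F$ with $F\ge1$. Start from $f=0$. While some point $x$ has $|f^*(x)-f(x)|>1/4$, add $\pm\frac14\kappa_1(x,\cdot)$ to $f$, with the sign of the difference. Each step lowers $\|f^*-f\|_1^2$ by at least $1/16$. The result satisfies
$$\sup|f-f^*|\le\tfrac14,\qquad N\le16F,\qquad A\le4F,\qquad\|f\|_1^2\le4F. \tag{2}$$
Lemma 1 then gives $\|gf\|_{1+\eta}^2\le(4F)^{1+1/q}$. If $f=0$, we take $g=1$.

**Theorem 2** *In every dimension, for every sequence and every $0<\eta\le1$,*
$$F_{(1+\eta)a}\le5\,(16F_a)^{1+25\sqrt\eta}.$$

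*Proof* Normalize $a=1$, put $F=F_1$, and let $f^*$ attain it. Take $f$ from (2) and $g$ from Lemma 1. Let $\ell_t$ be the hinge loss of $f^*$ at trial $t$, and put $g_0=(16F)^{-6\eta q}$ and $f'=4gf/g_0$.

If $\ell_t\le1/2$, then $y_tf(x_t)\ge1/4$. Since $|f(x)|\le A\max_j\kappa_1(c_j,x)$, this forces $\min_j\|x_t-c_j\|^2\le2\ln(16F)$. Hence $g(x_t)\ge g_0$, and $f'$ has zero loss.

If $\ell_t>1/2$, then $y_tf(x_t)\ge-\ell_t$. The loss of $f'$ is at most $1+4\ell_t/g_0\le6\ell_t/g_0$. Therefore
$$F_{1+\eta}\le16g_0^{-2}(4F)^{1+1/q}+6F/g_0\le70F\,(16F)^{1/q+12\eta q}.$$
Choose $q=\lceil\eta^{-1/2}\rceil$. ∎

### 4.2 The Number of Widths

Together, the two theorems show that a pool of size $m$ has worst-case mistake exponent $1+m^{-1/2}$, up to logarithmic and $\Lambda$-dependent factors in the second term.

**Corollary 1** *Let $\Lambda\ge2$.*

*(i) If $m\ge2\ln\Lambda$ and $a_i=\Lambda^{i/m}$, then for every sequence and every $a\in[1,\Lambda]$, Algorithm 1 with $\beta=1/2$ satisfies*
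$$M\le15\,(16F_a)^{1+36\sqrt{(\ln\Lambda)/m}}+4\ln m .$$

*(ii) For every pool in $[1,\Lambda]$ and every $F$ with $\ln F\ge C\sqrt{m\ln(4m)}\,\ln(m\Lambda)$, there are $a\in[1,2]$ and a sequence with $F_a\le F$ on which Algorithms 1 and 2 make at least*
$$F^{1+c/\sqrt{m\ln(4m)}}$$
*mistakes.*

*Proof* In (i), some $a_i$ lies in $[a,(1+2(\ln\Lambda)/m)\,a]$. Apply Theorem 2 and (1). In (ii), some $a\in[1,2]$ is at distance at least $1/(2m)$ from every $a_i$. Rescale, and apply Theorem 1 with $\eta=1/(4m)$. ∎

Fix $\Lambda$ and let $F$ grow. By (i), $O(\ln^2F)$ widths give $O(F)$ mistakes whenever $F_a\le F$. By (ii), $m\le c\ln^2F/(\ln\ln F)^3$ widths allow $F\ln F$ mistakes. Any fixed Gaussian grid, such as the 13 widths of Hoi et al., loses a fixed power of $F$.

### 4.3 Classifiers with a Bias Term

Let $F_a^+$ be defined like $F_a$, with classifier $f+b$ and penalty $\|f\|_a^2+b^2$. Up to a factor 2, this is the quantity in (1) for the kernel $(1+\kappa_a)/2$.

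**Theorem 3** *(i) In every dimension, if $F\ge\max\{1,F_a^+\}$ and $0<\eta\le1/(144\sqrt F\ln^2(16F))$, then $F^+_{(1+\eta)a}\le770F$.*

*(ii) Let $\Lambda\ge2$ and $a_1,\ldots,a_m\in[1,\Lambda]$. Let $N\ge200\Lambda^2$ be an integer, and put $F=612\,m^2N^{4\Lambda+12}$. There are $a\in[1,2]$ and a sequence in dimension $4^{N+1}+1$ with*
$$F_a^+\le F,\qquad \min_iF_{a_i}^+\ge4^N/F .$$

*Proof* (i) Normalize $a=1$ and let $(f^*,b)$ attain $F_1^+$. Use (2) and Lemma 1 with $q=\lceil\ln(16F)\rceil$, so that $\|gf\|_{1+\eta}^2\le4eF$.

Where $|f|\ge1/8$, some centre is within squared distance $2\ln(32F)$, so $1-g\le9\eta\ln^2(16F)$. Since $|f|\le2\sqrt F$, we get $|(1-g)f|\le1/8$ everywhere. Thus $\sup|gf-f^*|\le3/8$. On each trial, the hinge loss of $8(gf+b)$ is at most 8 times that of $f^*+b$. Its objective is at most $64(4e+1)F+8F\le770F$.

(ii) Draw $1/a$ uniformly from $[1/2,1]$. For each $i$, the event $|\sin(\pi a_i/a)|<1/(6m)$ has probability at most $5/(6m)$. Fix an $a$ that avoids all these events, and rescale it to 1. Every pool parameter $\alpha=a_i/a$ then satisfies
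$$\alpha\le\Lambda,\qquad|\sin\pi\alpha|\ge\gamma N^{2\Lambda+4},\qquad\text{where }\gamma=1/(6mN^{2\Lambda+4}).$$

*The examples.* Let $t_j=j^2/N^2$ for $1\le j\le N$. For each $j$, each $k\le4^{N+1}$ and each sign, take the point $x=t_je_0+se_k$ with label $\pm1$, where $s>0$ is determined by
$$e^{-\|x\|^2/2}=(1\pm\gamma)\,\frac{t_1}{4t_j}.$$
The classifier $4N^2\gamma^{-1}x_0e^{-\|x\|^2/2}-\gamma^{-1}$ equals the label at every point. Its penalty is at most $17N^4/\gamma^2=F$.

We claim that any $f+b$ with $f\in\mathcal H_\alpha$ and margin 1 has $\|f\|_\alpha\ge\gamma2^N$. We may assume $\|f\|_\alpha\le2^N$.

*Reduction to one variable.* Expand $f$ at the origin by (G1), and let $p(x_0)$ collect the monomials in $x_0$ alone. For some $k$, the monomials that contain $x_k$ and otherwise only $x_0$ have norm at most $1/2$. On the examples with this $k$, the function $f$ is within $1/2$ of $e^{-\alpha\|x\|^2/2}p(t_j)$. With $A_j=(t_1/4t_j)^\alpha p(t_j)$, we obtain
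$$(1+\gamma)^\alpha A_j+b\ge\tfrac12,\qquad(1-\gamma)^\alpha A_j+b\le-\tfrac12 .$$
Hence $A_j>0$, $b\le-1/2$, and $|A_j/|b|-1|\le4\Lambda\gamma$. The entire function $\tilde p=(t_1/4)^\alpha p/|b|$ therefore satisfies
$$|\tilde p(t_j)-t_j^\alpha|\le4\Lambda\gamma,\qquad\max_{|t|=2}|\tilde p(t)|\le2e^{2\Lambda}\|f\|_\alpha .$$

*A divided difference.* Let $\Delta$ be the divided difference at $t_1,\ldots,t_N$, multiplied by $\prod_jt_j\le8\cdot4^{-N}$. Its weights have absolute values
$$\frac{2j^2}{N^2}\cdot\frac{N!^2}{(N-j)!\,(N+j)!}\le2 ,$$
so $|\Delta\tilde p-\Delta t^\alpha|\le8\Lambda\gamma N$. Cauchy's formula on $|t|=2$ gives $|\Delta\tilde p|\le32e^{2\Lambda}4^{-N}\|f\|_\alpha$. For $t^\alpha$, moving the contour to the negative axis gives
$$|\Delta t^\alpha|=\frac{|\sin\pi\alpha|}\pi\int_0^\infty\frac{s^\alpha\,ds}{\prod_j(1+s/t_j)}\ge\frac{|\sin\pi\alpha|\,N^{-2\Lambda-2}}{4\pi(\Lambda+1)}\ge10\Lambda\gamma N .$$
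Here we restricted the integral to $s\le N^{-2}$ and used $\prod_j(1+j^{-2})<4$. It follows that $\|f\|_\alpha\ge\gamma4^N/(32e^{2\Lambda})\ge\gamma2^N$, as claimed.

Finally, repeat the examples so often that an objective below $4^N/F$ forces margin $1/2$. Applying the claim to $2(f+b)$ would give $\|f\|_\alpha^2\ge\gamma^24^N/4>4^N/F$, a contradiction. ∎

For fixed $\Lambda$, part (i) shows that $O(\sqrt F\ln^2F)$ widths suffice. If $m\le\sqrt F/(\ln F)^{4\Lambda+13}$, part (ii) applies with $N\ge\ln^2F$ for large $F$, and the loss is superpolynomial in $F$. If $m\le F^{1/2-\varepsilon}$ for a fixed $\varepsilon>0$, the loss is $\exp(F^{\Omega(1)})$. Unlike Theorem 1, part (ii) bounds only the comparator in (1), and not the actual mistakes of the vote.

### 4.4 Summary

Table 1: The number of Gaussian widths needed for the best pool kernel to have loss $O(F)$. The interval $[1,\Lambda]$ is fixed and the dimension is unrestricted.

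| Classifier | Necessary | Sufficient |
|---|---|---|
| $f$ | $\Omega(\ln^2F/(\ln\ln F)^3)$ | $O(\ln^2F)$ |
| $f+b$ | $\sqrt F/(\ln F)^{O(1)}$ | $O(\sqrt F\ln^2F)$ |

## 5 Discussions and Future Directions

First, the excess exponents in Theorems 1 and 2 differ by a factor of order $\sqrt{\ln(1/\eta)}$. We do not know which is sharp.

Second, Theorem 1 controls Perceptrons that update on every mistake. For the stochastic updating algorithms of Hoi et al., it limits only guarantees stated in terms of $\min_iF_{a_i}$. It also leaves open what joint training of several kernels can achieve.

Third, the examples are worst-case constructions with large constants. The inclusion quoted in Section 2.2 rules them out in low dimension. Whether a similar effect is visible on real data is an empirical question that we have not studied.

## 6 Conclusions

The guarantee of OMKC extends from a Gaussian pool to a fixed interval of widths, in every dimension, with a pool of size $O(\ln^2F)$. This size is necessary up to powers of $\ln\ln F$, even for the actual mistakes of any vote of the pool's Perceptrons. With a bias term, the same guarantee requires about $\sqrt F$ widths.

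## Appendix A: Proof of Theorem 1

### A.1 The Tree

For an integer $J\ge1$, to be chosen in A.4, set
$$q=\lceil1/\varphi(\eta)\rceil,\quad h=\lceil1/(\eta q)\rceil,\quad n=qJ,\quad r^2=n/8,\quad\tau=e^{-34n},\quad\epsilon=5he^{-J/16}.$$
Then $q\ge2$, $h\le1/\eta$ and $h\ln(eq)=O(q)$.

Take a rooted tree of depth $2h$, with node set $V$ and levels $V_0,\ldots,V_{2h}$. A node of $V_k$ has $B_k=B=\lceil(eq)^{3J}\rceil$ children, except that $B_{h-1}=B\lceil e^n\rceil$. Thus $|V|=e^{O(n)}$. Place the root at the origin. Place each child $w$ of $v$ at $w=v+re_w$, where the vectors $e_w$ are orthonormal.

A *family* $\mathbf u$ consists of a function $u_v$ for every node and a function $\tilde u_w$ for every non-root node. We regard it as a vector-valued function, scaling the components at level $k$ by $|V_k|^{-1/2}$. Thus $\|\mathbf u\|_a^2$ is the sum over the levels of the average squared norms. The reference family is
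$$u_v^*=\kappa_1(v,\cdot),\qquad\tilde u_w^*(x)=\kappa_1(v,x)\,\frac{\langle x-v,e_w\rangle^n}{\sqrt{n!}},$$
where $v$ is the parent of $w$. By (G1), $\|\mathbf u^*\|_1^2=4h+1$. For each edge $(v,w)$, the following expressions vanish when $\mathbf u=\mathbf u^*$:
$$\tilde u_w(v+te_w)-\frac{t^n}{\sqrt{n!}}\,u_v(v+te_w)\quad(|t|\le r),\qquad\quad u_w(w)-e^{r^2/2}u_v(w). \tag{3}$$

### A.2 Rigidity at a Wrong Width

Let $G_k$ be the root mean square of $u_v(v)$ over $v\in V_k$.

**Lemma 2** *Suppose that $|a-1|\ge\eta$ and $\|\mathbf u\|_a\le1$, and that all expressions (3) have absolute value at most $\tau$. Then $G_h\le\epsilon$.*

*Proof* Note that $G_k\le1$ for all $k$. Fix $k<2h$, and write $[\,\cdot\,]$ for the root mean square over $w\in V_{k+1}$. With $v$ the parent of $w$, expand
$$u_v(v+te_w)=e^{-at^2/2}P_w(t),\qquad\tilde u_w(v+te_w)=e^{-at^2/2}\tilde P_w(t),$$
and denote the Taylor coefficients by $p_{w,j}$ and $\tilde p_{w,j}$. Different children use different nonconstant monomials of $u_v$. Hence (G1) gives
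$$[P(0)]=G_k,\qquad\sum_{j\ge1}j!\,a^{-j}[p_j]^2\le\frac1{B_k},\qquad\sum_{j\ge0}j!\,a^{-j}[\tilde p_j]^2\le1. \tag{4}$$
The second expression in (3) gives
$$\big|G_{k+1}-e^{(1-a)r^2/2}[P(r)]\big|\le\tau. \tag{5}$$

*Case $a\ge1+1/q$.* By (4) and Cauchy–Schwarz, $[P(r)-P(0)]\le e^{ar^2/2}/\sqrt{B_k}$. At $k=h-1$, (5) gives
$$G_h\le e^{-J/16}+e^{n/16-n/2}+\tau\le\epsilon .$$

*Case $a\le1+1/q$.* We show that at every level
$$[P(r)-P(0)]\le3e^{-J}. \tag{6}$$

The low coefficients are controlled by branching. For $1\le j\le3J$, we use $ar^2\le qJ/4$ and $J^j/j!\le e^J$ in (4):
$$[p_j]^2r^{2j}\le\frac{(ar^2)^j}{j!\,B}\le\frac{4^{-j}q^{3J}e^J}{B}\le4^{-j}e^{-2J}.$$
These terms contribute at most $e^{-J}$ to (6).

For the high coefficients, let $D_w(t)=\tilde P_w(t)-t^nP_w(t)/\sqrt{n!}$, with coefficients $d_{w,j}$. By (3), $[D(t)]\le\tau e^{r^2}$ on $[-r,r]$. By (G1) and Cauchy–Schwarz, $[D(t)]\le2e^{3|t|^2/2}$ on $\mathbb C$.

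Apply Hadamard's three-circles theorem to the vector-valued function $D(r(\zeta+\zeta^{-1})/2)$, with radii 1, 5 and 25. The outer ellipse lies in $|t|\le13r$, and the middle ellipse encloses $|t|\le2r$. On this last disc, therefore,
$$[D(t)]\le\sqrt{2\tau}\,e^{128r^2}=\sqrt2\,e^{-n}.$$
Cauchy's estimate and $n!\le n^n$ give
$$\sqrt{n!}\,[d_{n+j}]\,r^j\le\sqrt2\,e^{-n}2^{n/2}2^{-j}\le2^{-j}.$$
By (4),
$$\sqrt{n!}\,[\tilde p_{n+j}]\,r^j\le a^{n/2}(ar^2/n)^{j/2}\le e^{J/2}2^{-j}.$$
Since $p_j=\sqrt{n!}\,(\tilde p_{n+j}-d_{n+j})$, the terms with $j>3J$ contribute at most $2e^{J/2}8^{-J}\le2e^{-J}$. This proves (6).

Now combine (5) and (6):
$$G_{k+1}\le e^{-\eta r^2/2}G_k+4e^{-J}\quad\text{if }a\ge1+\eta,$$
$$G_k\le e^{-\eta r^2/2}G_{k+1}+4e^{-J}\quad\text{if }a\le1-\eta .$$
Iterate $h$ times, starting from the root in the first case and from the leaves in the second. Since $h\eta r^2/2\ge J/16$, we get $G_h\le e^{-J/16}+4he^{-J}\le\epsilon$. ∎

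A *probe* is a pair $(x,z)$, and its *reading* on a family is $\langle z,\mathbf u(x)\rangle$. We use two kinds.

- For each $v\in V_h$, a *target probe* reads $u_v(v)$.
- For each expression $\mathcal E$ in (3), evaluated at a point $x$ on the line of the edge $(v,w)$, two *constraint probes* read $e^{r^2/2}\big(u_v(x)\pm2|V|\mathcal E/\tau\big)$.

Every probe reads at least 1 on $\mathbf u^*$. There is an absolute constant $C_0$ such that $Z=e^{C_0n}$ bounds $|V|$ and every $\|z\|$. If $\|\mathbf u\|_a\le1$, then $|u_v(x)|\le\sqrt{|V|}$. If, in addition, both constraint probes for $\mathcal E$ read at least $-1$, then $|\mathcal E|\le\tau$. Lemma 2 therefore gives:

**(R)** *If $|a-1|\ge\eta$, $\|\mathbf u\|_a\le1$, and all constraint probes read at least $-1$, then the target readings have root mean square at most $\epsilon$.*

### A.3 Forcing Simultaneous Mistakes

For a parameter $\delta>0$, set
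$$\theta=\frac1{8\Lambda^2},\quad W=\frac\theta{4\sqrt m\,\epsilon},\quad S=\frac W{\delta\sqrt\Lambda},\quad\omega=2\Lambda\delta^2Z^2,\quad\rho=\Big\lfloor\frac\theta{2\omega}\Big\rfloor .$$
We assume, and verify in A.4, that
$$W\ge1,\qquad\delta^{-2}\ge32m\Lambda^3Z^3/\epsilon^2. \tag{7}$$
These imply $\epsilon\le1/2$, $\omega\le\theta/(2m)$, $\Lambda\delta^2Z^3\le\epsilon$ and $\delta Z\le1$.

Examples have the form $(x,\xi,s)$. A probe $(x,z)$ yields the *pair* $p^\pm=(x,\pm\delta z,0)$, with labels $\pm1$. The coordinates $s$ are reserved for auxiliary examples.

Let $f_i$ now denote the restriction of the $i$-th Perceptron to $s=0$, and let $\Phi=\sum_i\|f_i\|_{a_i}^2$. Between the phases below, every $f_i$ is odd in $\xi$. Adding $\kappa_{a_i}(p^+,\cdot)-\kappa_{a_i}(p^-,\cdot)$ to an odd function $f$ keeps it odd and raises $f(p^+)$ by an amount in $[0,\omega]$. It changes the squared norm by at most
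$$4f(p^+)+2\omega. \tag{8}$$

*Repair phase.* While some constraint pair has $f_i(p^+)<-1/2$ for some $i$, present $p^+$ and then $p^-$. A Perceptron with $f_j(p^+)>0$ updates on neither example. Any other Perceptron updates on both, because after the first update its value at $p^-$ is $-f_j(p^+)+\kappa_{a_j}(p^+,p^-)>0$. Oddness is thus preserved. By (8), each step changes $\Phi$ by at most $-2+2m\omega\le-1$. The phase therefore ends, without having increased $\Phi$.

*Finding a target.* Suppose that $\Phi\le S^2$ after a repair phase. By (G1), the family
$$\mathbf u_i=\nabla_\xi f_i(\cdot,0)/(\sqrt\Lambda\,S)$$
has $\|\mathbf u_i\|_{a_i}\le1$. Third directional derivatives of $f_i$ are bounded by $\sqrt{15}\,a_i^{3/2}\|f_i\|_{a_i}$. Taylor's theorem and oddness then give, for every probe,
$$\big|f_i(p^+)/W-\langle z,\mathbf u_i(x)\rangle\big|\le\Lambda\delta^2Z^3\le\epsilon .$$
So all constraint probes read at least $-1$ on $\mathbf u_i$. By (R), the values $f_i(p^+)$ on the targets have root mean square at most $2\epsilon W=\theta/(2\sqrt m)$. Summing the squares over $i$, we find one target $(x,z)$ with $|f_i(p^+)|\le\theta/2$ for all $i$.

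*Attack phase.* Put $\lambda_i=e^{-a_i/(2\Lambda)}$, so that $0.6\le\lambda_i\le1-1/(3\Lambda^2)$. For an unused coordinate $j$ of $s$, the $i$-th Perceptron has value $\lambda_if_i(x,0)$ at the auxiliary point $(x,0,\Lambda^{-1/2}e_j)$. The phase has three steps.

1. Present such an auxiliary point with label $-1$. Every Perceptron has value 0 and updates. This adds $-\lambda_i\kappa_{a_i}((x,0),\cdot)$ to $f_i$.
2. Present the target pair $\rho$ times. Since $\rho\omega\le\theta/2$, the odd part of $f_i$ at $p^+$ stays in $[-\theta,\theta]$. The value at $p^+$ is at most $\theta-0.6(1-\omega)<0$. After that update, the value at $p^-$ is at least $1-\omega-\lambda_i-\theta>0$. All Perceptrons are strictly wrong on all $2\rho$ trials.
3. Present an auxiliary point with another unused coordinate and label $+1$. The $i$-th value is $-\lambda_i^2$, so every Perceptron updates. This cancels the even part and restores oddness.

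By (8), the phase raises $\Phi$ by at most $m\rho(4\theta+2\omega)\le m\rho$.

Alternate repair and attack $\nu=\lfloor S^2/(m\rho)\rfloor+1$ times. Before every attack we have $\Phi\le S^2$, so a target exists. The Perceptrons are deterministic, so this procedure defines a fixed finite sequence. The number of simultaneous mistakes is at least
$$2\nu\rho\ge2S^2/m. \tag{9}$$
Since $\rho\ge\theta/(4\omega)$, the number of auxiliary points is $2\nu\le4Z^2/\epsilon^2$.

*The separator.* Let the $j$-th auxiliary point have first component $x^{(j)}$ and label $y^{(j)}$. Define
$$f^*(x,\xi,s)=\frac2\delta\,e^{-(\|\xi\|^2+\|s\|^2)/2}\langle\xi,\mathbf u^*(x)\rangle+2\sqrt\Lambda\sum_jy^{(j)}s_j\,\kappa_1\big((x^{(j)},0,0),(x,\xi,s)\big).$$
On the pairs, only the first term is nonzero. On the $j$-th auxiliary point, only the $j$-th summand is nonzero. In both cases the margin is at least $2e^{-1/2}>1$. The terms are orthogonal by (G1), so (7) gives
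$$\|f^*\|_1^2=4(4h+1)\delta^{-2}+8\Lambda\nu\le21h\,\delta^{-2}.$$
The dimension is at most $3|V|+2\nu\le\delta^{-2}$.

### A.4 Choice of Parameters

Take
$$\delta^{-2}=\frac F{21h},\qquad J=\Big\lfloor\frac{\ln F}{(6C_0+1)q}\Big\rfloor .$$
Then $\|f^*\|_1^2\le F$ and $Z^3/\epsilon^2\le\sqrt F$. Recall that $h\le1/\eta$. If the constant $C$ in the theorem is large enough, its hypothesis gives
$$\sqrt F\ge e^{J/16}\ge3\cdot10^5\,m^2\Lambda^5h^3 .$$
Both conditions in (7) follow. By (9), the number of simultaneous mistakes is at least
$$\frac{2S^2}m\ge\frac{Fe^{J/8}}{3\cdot10^5\,m^2\Lambda^5h^3}\ge Fe^{J/16}\ge F^{1+c\varphi(\eta)} .$$
The $i$-th Perceptron makes at most $F_{a_i}$ updates, which gives the last assertion of the theorem. ∎
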